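# Streaming Bayesian inference with quadratic memory: exact limits and a spectral state evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming learner must summarize each mini-batch before the next one arrives. For random linear estimation in dimension $N$, Manoel, Krzakala, Tramel and Zdeborová characterized the best procedure that keeps only posterior marginals. We ask instead for the best use of $cN^2$ nats of memory, with no limit on computation.

For a Gaussian prior, their scalar recursion becomes a recursion on spectral measures, in which the price of compression is a Legendre transform of the spherical integral. It gives the exact optimal error and mutual information at every $c$, among all learners for two mini-batches and among rotation-equivariant learners for any number. For $B$ large mini-batches and $c\ge\log(2B)$, we find the leading cost of streaming in closed form, among all learners. For general priors, we show that the original recursion is optimal among all learners with $o(N^2)$ memory, including in the hard phase.

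## 1 Introduction

When data cannot be revisited, accuracy is limited by what a learner carries from one mini-batch to the next. Theorems 2 and 3 of Manoel et al. [1] give the mutual information and the minimum mean-squared error (MMSE) after one mini-batch, when the past is summarized by a noisy copy of the signal. Iterating them gives a scalar recursion for procedures that retain only marginals. This leaves open whether another summary does better, and how the gap to offline learning closes as the memory grows to order $N^2$, the size of the data.

Later lower bounds for unrestricted memory-bounded learners concern orders of magnitude [2, 3, 4]. The closest are [5, 6]. They show that noiseless regression to accuracy $\epsilon$ needs $\Omega(N\log(1/\epsilon))$ samples, with a constant depending on $c$ when the memory is $cN^2$. Sharp constants are known for restricted algorithms, such as first-order methods [7] and low-degree polynomials [8]. To our knowledge, no published result gives an exact error at quadratic memory.

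We make three contributions.

(i) For a Gaussian prior, we extend the formulas of [1] to every memory budget (Theorems 1 and 2). The recursion of [1] is the endpoint $c=0$, and offline learning is the endpoint $c=\infty$.

(ii) For general priors, we remove the restriction to marginals: no learner with $o(N^2)$ memory beats that recursion, and a learner with $O(N\log N)$ bits attains it (Theorem 3).

(iii) For many large mini-batches, we obtain an explicit trade-off between memory and error that holds for all learners (Theorem 4).

Several ideas are borrowed. Our algorithm is Gaussian assumed density filtering [9] with a compressed covariance. Its rate function is due to Belinschi, Guionnet and Huang [10], and rate-distortion bounds for Wishart matrices appear in [11]. Conditioning on extra samples to remove correlations is the pinning method [12]. The comparison of entropies through a coupling follows [13]. Posterior replicas are used in [6] to bound the information in a finite message. Repeated compression of a Gaussian sum is studied in [14, 15], and the smoothing inequality in Appendix B is used in [15] for bounds that match at high rate.

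## 2 Problem setting

The signal $x\in\mathbb R^N$ has i.i.d. entries of law $P_0$. For $k=1,\dots,B$, the learner receives
$$D_k=(\Phi_k,y_k),\qquad y_k=\Phi_kx+\sqrt\Delta\,\xi_k .$$
The matrix $\Phi_k$ has $\lfloor\alpha_kN\rfloor$ rows and i.i.d. $\mathcal N(0,1/N)$ entries, and $\xi_k$ is standard Gaussian. The numbers $B$, $\alpha_k>0$ and $\Delta>0$ are fixed as $N\to\infty$. We write $J_k=\Phi_k^T\Phi_k/\Delta$ and $\tau=N^{-1}\operatorname{tr}$. Logarithms are natural.

A *learner* starts from a constant $W_0$. For $k<B$, it draws a state $W_k$ from an arbitrary Markov kernel given $(W_{k-1},D_k)$. Its performance is measured by
$$\mathcal E_N=\tfrac1N\,\mathbb E\big|x-\mathbb E[x\mid W_{B-1},D_B]\big|^2,\qquad i_N=\tfrac1N\,I(x;W_{B-1},D_B).$$
It has *budget* $c=(c_1,\dots,c_{B-1})$ if the $k$-th kernel has density at most $\exp(c_kN^2+o(N^2))$ with respect to a fixed probability measure.

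A register of $c_kN^2/\log2$ bits qualifies, with the uniform measure. Conversely, a kernel with density $p\le e^s$ can be implemented with $s+O(\log N)$ nats by rejection sampling [16]. Scan a public list of $\lceil Ne^s\rceil$ draws from the reference measure, accept each with probability $e^{-s}p$, and store the first accepted index. This fails with probability at most $e^{-N}$, and for either performance measure the list can be fixed by averaging.

A learner is *isotropic* if $O(N)$ acts on its state spaces and its kernels commute with this action. On the data, the action is $(\Phi,y)\mapsto(\Phi O^T,y)$.

## 3 Linear estimation and spherical integrals

We collect the known results that we use.

**The replica formula.** A *$\lambda$-channel* is a vector $G=\lambda x+\sqrt\lambda\,g$, with $g$ standard Gaussian and independent of $x$. Put $i_0(\lambda)=I(x_1;G_1)$ and
$$\ell_\alpha(\mathcal E)=\frac\alpha2\Big[\log\Big(1+\frac{\mathcal E}\Delta\Big)-\frac{\mathcal E}{\Delta+\mathcal E}\Big],\qquad i_{\rm RS}(\mathcal E;\lambda,\alpha)=i_0\Big(\lambda+\frac\alpha{\Delta+\mathcal E}\Big)+\ell_\alpha(\mathcal E).$$
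For a fresh mini-batch $D$ with $M$ rows and $M/N\to\alpha$, Theorem 2 of [1] states that
$$\tfrac1N I(x;G,D)\longrightarrow i(\lambda,\alpha):=\min_{\mathcal E\ge0}i_{\rm RS}(\mathcal E;\lambda,\alpha).\tag{1}$$
We use the normalization of the offline formula [17, 18], which corrects a sign and an additive constant in the printed statement. The recursion of [1] starts from $\lambda_0=0$ and reads
$$\mathcal E^{(k)}=\arg\min i_{\rm RS}(\,\cdot\,;\lambda_{k-1},\alpha_k),\qquad\lambda_k=\lambda_{k-1}+\frac{\alpha_k}{\Delta+\mathcal E^{(k)}}.\tag{2}$$

**Adding a mini-batch.** Let $S$ be independent of $\Phi_k$, with eigenvalues in a compact subset of $(0,\infty)$ and spectral law tending to $\nu$. By [19], the spectral law of $(S^{-1}+J_k)^{-1}$ tends in probability to a measure $\mathcal T_k\nu$, which depends continuously on $\nu$. On inverse eigenvalues, $\mathcal T_k$ is free convolution with the Marchenko–Pastur law of $J_k$. The mean of $\mathcal T_k\nu$ is the positive solution of
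$$\mathcal E=\int\frac{\nu(dv)}{v^{-1}+\alpha_k/(\Delta+\mathcal E)}.\tag{3}$$

**Spherical integrals.** Let $\Theta$ and $C$ be bounded symmetric matrices whose spectral laws tend to $\rho$ and $\mu$, and let $U$ be Haar distributed on $O(N)$. The limit
$$\mathcal H(\rho,\mu)=\lim N^{-2}\log\mathbb E_U\exp\big(\tfrac N2\operatorname{tr}\Theta UCU^T\big)$$
exists [20, 10]. Writing $q_\rho$ for the quantile function of $\rho$, set
$$\mathcal R(\nu\mid\mu)=\sup_\rho\Big\{\frac12\int_0^1q_\rho\,q_\nu-\mathcal H(\rho,\mu)\Big\}.\tag{4}$$
By Lipschitz continuity, a countable family of compactly supported $\rho$ suffices. Theorem 1.1 of [10] states that the empirical law $\hat\nu$ of the diagonal of $U^TCU$ satisfies
$$\lim_{\delta\to0}\liminf_{N\to\infty}N^{-2}\log\mathbb P\big(\operatorname{dist}(\hat\nu,\nu)<\delta\big)=-\mathcal R(\nu\mid\mu),\tag{5}$$
and likewise with $\limsup$, where $\operatorname{dist}$ metrizes weak convergence. The rate vanishes exactly at the Dirac mass at the mean of $\mu$. It is infinite unless $\nu$ is below $\mu$ in convex order.

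**Two inequalities.** Let $\mathsf W$ be the quadratic Wasserstein distance. Talagrand's inequality [21] is
$$\mathsf W^2(P,\mathcal N(m,C))\le2\|C\|\,\mathrm{KL}(P\,\|\,\mathcal N(m,C)).$$
Next, let $u\sim P$ be centered with a smooth density. Suppose it has a Stein kernel $T$, meaning $\mathbb E\,u\cdot\nabla\varphi(u)=\mathbb E\operatorname{tr}T(u)\nabla^2\varphi(u)$ for all test functions $\varphi$. Put $\mathsf s^2=\mathbb E\|T(u)-\mathrm{Id}\|_F^2$, and let $\mathsf j$ be the Fisher information of $P$ relative to $\mathcal N(0,\mathrm{Id})$. Theorem 2.2 of [22] gives
$$\mathrm{KL}(P\,\|\,\mathcal N(0,\mathrm{Id}))\le\tfrac12\mathsf s^2\log(1+\mathsf j/\mathsf s^2)\le\tfrac12\mathsf s\sqrt{\mathsf j}.\tag{6}$$

## 4 Main results

In Sections 4.1–4.3 and 5, the prior is $P_0=\mathcal N(0,1)$. In those proofs we condition each $\Phi_k$ on
$$\|\Phi_k^T\Phi_k-\alpha_k\mathrm{Id}\|\le4\sqrt{\alpha_k}+4.\tag{7}$$
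This event is rotation invariant, independent of $x$, and fails with exponentially small probability. Its complement contributes at most $\mathbb E[\mathbf 1_{\rm fail}\log\det(\mathrm{Id}+\sum_kJ_k)]=o(1)$ to the mutual information. Converse bounds therefore transfer to the original model. Under (7), all the covariance matrices $C_k$ and $S_k$ below lie between $a\,\mathrm{Id}$ and $\mathrm{Id}$, for a constant $a>0$.

### 4.1 The sketched filter

> **Algorithm 1.** Start from $m_0=0$ and $S_0=\mathrm{Id}$. For $k=1,\dots,B$:
>
> 1. Compute $C_k=(S_{k-1}^{-1}+J_k)^{-1}$ and $m_k=C_k(S_{k-1}^{-1}m_{k-1}+\Phi_k^Ty_k/\Delta)$.
> 2. If $k<B$, draw a *sketch* $U_k$ given $(U_{k-1},\Phi_k)$ and keep $(m_k,U_k)$. The next step uses $S_k=\mathbb E[C_k\mid U_k]$.

**Lemma 1.** *Suppose that, with probability tending to one, the density of each sketch kernel at $U_k$ is at most $\exp(c_kN^2+o(N^2))$. Then some learner with budget $c$ satisfies*
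$$\mathcal E_N\le\mathbb E\,\tau(C_B)+o(1),\qquad i_N\ge-\tfrac12\mathbb E\,\tau(\log C_B)-o(1).$$

*Proof.* The error $e_k=x-m_k$ obeys
$$e_k=C_kS_{k-1}^{-1}e_{k-1}-C_k\Phi_k^T\xi_k/\sqrt\Delta .$$
If $\mathbb E[e_{k-1}e_{k-1}^T\mid U_{k-1}]=S_{k-1}$, then
$$\mathbb E[e_ke_k^T\mid U_{k-1},\Phi_k]=C_k(S_{k-1}^{-1}+J_k)C_k=C_k,$$
and so $\mathbb E[e_ke_k^T\mid U_k]=S_k$. By induction, $m_B$ has error $\mathbb E\tau(C_B)$ per coordinate. Also, the log-density of $\mathcal N(m_B,C_B)$ relative to the prior, evaluated at $x$, has mean $-\frac12\mathbb E\log\det C_B$. For any guess of the posterior, this mean is a lower bound on the mutual information.

It remains to meet the budget. Store $m_k$ after adding $\mathcal N(0,\mathrm{Id}/N)$ noise. Relative to $\mathcal N(0,\mathrm{Id})$, its density is at most $e^{O(N\log N)}$ with high probability. The update is linear in $m_{k-1}$ with norm at most $1/a$, so $m_B$ moves by $O(1)$ in $L^4$.

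If (7) or a density bound fails, enter an absorbing state and use the prior as the guess. The squared error and the log-density above are $O(N)$ in $L^2$, so this costs $o(1)$ per coordinate. ∎

### 4.2 State evolution

Call a sequence of probability measures *admissible* if $\nu_0=\delta_1$ and
$$\mu_k=\mathcal T_k\nu_{k-1}\quad(k\le B),\qquad\mathcal R(\nu_k\mid\mu_k)\le c_k\quad(k<B).\tag{8}$$
Here $\mu_k$ is the spectrum of the covariance before compression, and $\nu_k$ is its spectrum afterwards. Admissible sequences form a nonempty compact set, because $\mathcal R$ is jointly lower semicontinuous. Over this set, define
$$\mathcal E^*(c)=\min\int v\,\mu_B(dv),\qquad i^*(c)=\max\Big\{-\frac12\int\log v\,\mu_B(dv)\Big\}.$$

**Theorem 1 (State evolution of the sketched filter).** *For every admissible sequence, there is an isotropic learner with budget $c$ such that*
$$\limsup\mathcal E_N\le\int v\,\mu_B(dv),\qquad\liminf i_N\ge-\frac12\int\log v\,\mu_B(dv).$$

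*Proof.* Assume inductively that $C_k$ has a rotation-invariant law and that its spectral law tends to $\mu_k$ in probability. This holds for $k=1$. Let $s_1\le\dots\le s_N$ be the quantiles of $\nu_k$, and put
$$\mathcal A=\Big\{U\in O(N):\frac1N\sum_i\big|(U^TC_kU)_{ii}-s_i\big|\le\delta\Big\}.$$
Ordering the diagonal costs a factor of at most $N!$ in probability. By (5), for fixed $\delta>0$, the Haar measure of $\mathcal A$ is therefore at least $e^{-(c_k+\delta)N^2}$ with probability tending to one. The same holds if $\delta\to0$ slowly enough.

On that event, draw $U_k$ from Haar measure conditioned on $\mathcal A$. Otherwise draw it from Haar measure. This kernel meets the budget.

The law of $(C_k,U_k)$ is invariant under $(C,U)\mapsto(OCO^T,OU)$. Hence $U_k$ is Haar distributed and independent of $U_k^TC_kU_k$. The law is also invariant under changing the signs of columns of $U_k$, so $\mathbb E[U_k^TC_kU_k]$ is diagonal. Thus
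$$S_k=U_k\operatorname{diag}(\bar s)\,U_k^T,\qquad\frac1N\sum_i|\bar s_i-s_i|\to0,$$
with $\bar s$ deterministic. It follows that $C_{k+1}$ is invariant, with limiting spectral law $\mathcal T_{k+1}\nu_k$. Lemma 1 concludes the proof, and its modifications preserve isotropy. ∎

### 4.3 Optimal MMSE and mutual information under a memory budget

An arbitrary state may encode the data in any way. The next lemma shows that a little extra information makes its posterior nearly Gaussian, however large the state is.

**Lemma 2.** *For any learner there are variables $Z_k=(W_k,V_k)$, with $Z_0$ constant and $Z_k$ drawn given $F_k=(Z_{k-1},D_k)$, such that the matrices*
$$S_0=\mathrm{Id},\qquad C_k=(S_{k-1}^{-1}+J_k)^{-1},\qquad S_k=\mathbb E[C_k\mid Z_k]$$
*have the following properties.*

1. *$\mathcal E_N\ge\mathbb E\tau(C_B)-o(1)$ and $i_N\le-\frac12\mathbb E\tau(\log C_B)+o(1)$.*
2. *$I(F_k;V_k\mid W_k)=o(N^2)$, and $V_k$ determines the eigenvalues of $C_k$ to within $1/N$.*
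3. *If the learner is isotropic, each $C_k$ has a rotation-invariant law.*

*Proof.* We construct $Z_k$, containing a vector $m'_k$, so that
$$\mathbb E\,\mathrm{KL}\big(P_{x\mid Z_k}\,\|\,\mathcal N(m_k',S_k)\big)=o(N).\tag{9}$$
For $k=0$, take $m_0'=0$.

*Reading a mini-batch.* Assume (9) at step $k-1$. Let $\mathcal N(m,C_k)$ be the Bayes update of $\mathcal N(m'_{k-1},S_{k-1})$ by $D_k$. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}\big(P_{x\mid F_k}\,\|\,\mathcal N(m,C_k)\big)=o(N).\tag{10}$$
By Talagrand's inequality, $x-m$ can be coupled, given $F_k$, to an $\mathcal N(0,C_k)$ vector at mean squared distance $o(N)$. Consequently $\mathbb E|m|^2=O(N)$, and
$$\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid F_k)=\mathbb E\operatorname{tr}C_k+o(N),\qquad\mathbb E\,(x-m)^TC_k^{-1}(x-m)=N+o(N).$$
The second identity and (10) give $I(x;F_k)=-\frac12\mathbb E\log\det C_k+o(N)$. Since $F_B$ contains $(W_{B-1},D_B)$, the case $k=B$ is property 1.

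*Pinning.* Let $k<B$. Given $(F_k,W_k)$, draw independently $m_k'\sim\mathcal N(m,\mathrm{Id}/N)$ and $g^1,g^2,\ldots\sim\mathcal N(0,C_k)$. Let $\Lambda$ be the list of eigenvalues of $C_k$, rounded to multiples of $1/N$. The martingale
$$K_j=\mathbb E[C_k\mid W_k,m_k',\Lambda,g^1,\dots,g^j]$$
satisfies $\|K_j\|_F^2\le N$. So some deterministic $j\le\sqrt N$ has $\mathbb E\|K_{j+1}-K_j\|_F^2\le\sqrt N$.

Take $V_k=(m_k',\Lambda,g^1,\dots,g^j)$, so that $S_k=K_j$. The components of $V_k$ are independent given $(F_k,W_k)$. Each of $m_k'$ and $\Lambda$ carries $O(N\log N)$ nats about that pair, and each $g^l$ carries $O(N)$. This proves property 2. For an isotropic learner, every step of the construction commutes with rotations, including the conditional expectations. This proves property 3.

*The mixture is nearly Gaussian.* Let $\pi$ be the density of $g^{j+1}$ given $Z_k$, and let $f$ be its log-density relative to $\mathcal N(0,S_k)$. Then
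$$\nabla f(u)=\big(S_k^{-1}-\mathbb E[C_k^{-1}\mid Z_k,\,g^{j+1}=u]\big)u,\qquad|\nabla f(u)|\le|u|/a .$$
Gaussian integration by parts, conditionally on $C_k$, shows that $K_{j+1}$ is a Stein kernel for $\pi$. After the change of variables $u\mapsto S_k^{-1/2}u$, we thus have $\mathbb E\,\mathsf s^2\le a^{-2}\sqrt N$ and $\mathsf j\le a^{-2}N$. By (6),
$$\mathbb Ef(g^{j+1})=\mathbb E\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,S_k))=O(N^{3/4}).$$

*Closing the induction.* Put $e=x-m_k'$. Replacing $m$ by $m'_k$ adds $O(1)$ to (10), so
$$\mathbb E\,\mathrm{KL}\big(P_{e\mid F_k,Z_k}\,\|\,\mathcal N(0,C_k)\big)=o(N).$$
Joint convexity gives $\mathbb E\,\mathrm{KL}(P_{e\mid Z_k}\|\pi)=o(N)$. Talagrand's inequality gives a coupling, conditionally on $(F_k,Z_k)$, with $\mathbb E|e-g^{j+1}|^2=o(N)$. The gradient bound and Cauchy–Schwarz then give $\mathbb Ef(e)=\mathbb Ef(g^{j+1})+o(N)=o(N)$. The left side of (9) equals $\mathbb E\,\mathrm{KL}(P_{e\mid Z_k}\|\pi)+\mathbb Ef(e)$, which proves (9). ∎

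**Theorem 2 (MMSE and mutual information at every budget).** *Consider a learner with budget $c$. Suppose that either*

*(a) $B=2$, or more generally $c_1=\dots=c_{B-2}=0$ with $c_{B-1}$ arbitrary; or*

*(b) the learner is isotropic, with $B$ and $c$ arbitrary.*

*Then*
$$\liminf\mathcal E_N\ge\mathcal E^*(c),\qquad\limsup i_N\le i^*(c).$$
*By Theorem 1, each bound is attained.*

*Proof.* Apply Lemma 2. From any subsequence, extract a further one along which the spectral laws of $C_1,S_1,\dots,C_B$ converge jointly in distribution. Call the limit $(\mu_1,\nu_1,\dots,\mu_B)$. By property 1, it suffices to show that this limit is almost surely admissible. Since $\Phi_k$ is independent of $S_{k-1}$, we have $\mu_k=\mathcal T_k\nu_{k-1}$. It remains to bound the rates.

Let $p(w\mid F_k)$ be the density of the $k$-th kernel, and put $p(w)=\mathbb E\,p(w\mid F_k)$. Then
$$\mathrm{KL}(P_{F_k\mid Z_k}\|P_{F_k})=\mathrm{KL}(P_{F_k\mid Z_k}\|P_{F_k\mid W_k})+\mathbb E\Big[\log\frac{p(W_k\mid F_k)}{p(W_k)}\,\Big|\,Z_k\Big].$$
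The first term is nonnegative and has mean $o(N^2)$, by property 2. Also $\mathbb P(p(W_k)\le e^{-N})\le e^{-N}$. Hence
$$N^{-2}\,\mathrm{KL}(P_{F_k\mid Z_k}\|P_{F_k})\le c_k+o_{\mathbb P}(1).\tag{11}$$

Suppose there is an $F_k$-measurable matrix $C'$ with a rotation-invariant law, $0\preceq C'\preceq\mathrm{Id}$, and $\mathbb E\tau((C_k-C')^2)\to0$. Fix a compactly supported $\rho$. Let $\mathcal H_N(C)$ be the finite-$N$ expression defining $\mathcal H$, with the quantiles of $\rho$ as the eigenvalues of $\Theta$. By invariance, every fixed $\Theta$ with these eigenvalues satisfies
$$\mathbb E\exp\big(\tfrac N2\operatorname{tr}\Theta C'-N^2\mathcal H_N(C')\big)=1.$$
For each value of $Z_k$, choose $\Theta$ to commute with $S_k$, with eigenvalues in the same order. The Donsker–Varadhan inequality and (11) give
$$\tfrac12\tau\big(\Theta\,\mathbb E[C'\mid Z_k]\big)-\mathbb E[\mathcal H_N(C')\mid Z_k]\le c_k+o_{\mathbb P}(1).$$
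Both terms are Lipschitz in $C'$ for the norm $\tau(C'^2)^{1/2}$, so we may replace $C'$ by $C_k$. By property 2, $Z_k$ determines $\mathcal H_N(C_k)$ to within $O(1/N)$. Therefore
$$\tfrac12\tau(\Theta S_k)-\mathcal H_N(C_k)\le c_k+o_{\mathbb P}(1).$$
The convergence of $\mathcal H_N$ is uniform over spectra in $[0,1]$, by compactness. Passing to the limit gives, almost surely,
$$\frac12\int_0^1 q_\rho q_{\nu_k}-\mathcal H(\rho,\mu_k)\le c_k .$$
A countable supremum gives $\mathcal R(\nu_k\mid\mu_k)\le c_k$.

It remains to find $C'$. In case (b), and always for $k=1$, take $C'=C_k$. In case (a), use induction on $k\le B-1$. The constraint $c_{k-1}=0$ forces $\nu_{k-1}$ to be a Dirac mass at a deterministic point $s$. Then $\mathbb E\tau((S_{k-1}-s\,\mathrm{Id})^2)\to0$, and $C'=(s^{-1}\mathrm{Id}+J_k)^{-1}$ works. ∎

### 4.4 General priors

The two terms of $i_{\rm RS}$ have different operational meanings. The term $i_0$ is information that a small memory can keep. The term $\ell_\alpha$ is lost by every memory of size $o(N^2)$.

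**Theorem 3 (Optimality of the scalar recursion).** *Let $P_0$ be non-degenerate with a finite fourth moment, and suppose each minimizer in (2) is unique. Every learner with budget $c=0$ satisfies*
$$\liminf\mathcal E_N\ge\mathcal E^{(B)},\qquad\limsup i_N\le i(\lambda_{B-1},\alpha_B).$$
*Both bounds are attained by the learner that stores only its posterior mean $\mathbb E[x\mid W_{k-1},D_k]$, rounded to $O(\log N)$ bits per coordinate.*

The minimizers in (2) are global, so the theorem also covers the phase in which the Mini-AMP algorithm of [1] is suboptimal. It rests on the following statement, proved in Appendix A from (1).

**Proposition 1.** *Let $G$ be a $\lambda$-channel and $D=(\Phi,y)$ a fresh mini-batch with $M/N\to\alpha$. Suppose (1) has a unique minimizer $\mathcal E$. Put $r=\alpha/(\Delta+\mathcal E)$ and $\lambda'=\lambda+r$. Let $R$ be any variable with $I(x;R\mid G,D)=o(N)$.*

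1. *There is a randomized function $\theta\in\mathbb R^N$ of $(G,D)$, with exchangeable coordinates and $e^{O(N\log N)}$ possible values, such that the empirical law of $(x_i,\theta_i)$ tends to the law of $(X,\lambda'X+\sqrt{\lambda'}Z)$ in mean squared $\mathsf W$-distance. Here $(X,Z)\sim P_0\otimes\mathcal N(0,1)$.*
2. *Every estimator based on $(G,D,R)$ has mean squared error per coordinate at least $\mathcal E-o(1)$.*
3. *If also $I(R;\Phi\mid G)=o(N^2)$, one can draw, given $(x,G,D,R)$, a $\lambda'$-channel $G'$ with $I(x;R\mid G')=o(N)$.*

*Proof of Theorem 3.* We construct $\lambda_k$-channels $G^{(k)}$, independent of later mini-batches given $x$, such that $I(x;W_k\mid G^{(k)})=o(N)$. Start from $G^{(0)}=0$. Given $G=G^{(k-1)}$, data processing gives
$$I(x;W_k\mid G,D_k)\le I(x;W_{k-1}\mid G,D_k)\le I(x;W_{k-1}\mid G)=o(N).$$
The budget gives $I(W_k;\Phi_k\mid G)=o(N^2)$, so part 3 produces $G^{(k)}$. At the last step, part 2 with $R=W_{B-1}$ bounds the error. The information is bounded by
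$$I(x;W_{B-1},D_B)\le I(x;G^{(B-1)},D_B)+o(N).$$

Now let $W_k$ be the posterior mean, clipped to $[-N,N]$ and rounded to multiples of $1/N$. We show by induction that also $I(x;G^{(k)}\mid W_k)=o(N)$. Assume this at step $k-1$, and write $G=G^{(k-1)}$. Then $I(x;W_{k-1},D_k)\ge I(x;G,D_k)-o(N)$, which is the claim about information.

Let $\eta$ be the scalar posterior mean for the $\lambda_k$-channel. It is continuous, strictly increasing and of at most linear growth. Stationarity in (2) says that its risk is $\mathcal E^{(k)}$. By part 1, the error of $\eta(\theta)$ per coordinate tends to $\mathcal E^{(k)}$ in $L^1$.

We next match this error without access to $G$. Choose
$$1+I(x;G\mid W_{k-1})\ll t\ll M'\ll N,$$
and hold out $M'$ rows of $D_k$, leaving $D^-$. Given $(W_{k-1},D^-)$, the information density between $x$ and $G$ is at most $t$ with high probability. Draw $\lceil e^{2t}\rceil$ samples from the law of $G$ given $(W_{k-1},D^-)$. By rejection sampling, one of them has the same joint law with $(x,D^-)$ as $G$, up to $o(1)$ in total variation.

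Apply $\eta\circ\theta$ to each sample together with $D^-$. The resulting list contains an estimate with error $\mathcal E^{(k)}+o_{\mathbb P}(1)$. The squared held-out residual of a candidate $\hat x$ has law $(\Delta+|x-\hat x|^2/N)\chi^2_{M'}$. Since $t\ll M'$, a union bound shows that the candidate with the smallest residual has error at most $\mathcal E^{(k)}+o_{\mathbb P}(1)$. Projecting it on the ball of radius $\sqrt{N(\mathbb EX^2+1)}$ gives the same bound in expectation. The posterior mean does at least as well, which is the claim about error.

By part 2 and Pythagoras, $W_k$ and $\eta(\theta)$ are both at mean squared distance $o(N)$ from $\mathbb E[x\mid W_{k-1},G,D_k]$. So, for a uniform index $i$, the pair $(x_i,W_{k,i})$ converges in law to $(X,\eta(\lambda_kX+\sqrt{\lambda_k}Z))$. Mutual information is convex in the channel and lower semicontinuous, and $\eta$ is injective. Thus
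$$I(x;W_k)\ge\sum_iI(x_i;W_{k,i})\ge Ni_0(\lambda_k)-o(N).$$
Since $I(x;W_k,G^{(k)})=Ni_0(\lambda_k)+o(N)$, the induction closes. ∎

## 5 Performance and the trade-off with memory

### 5.1 From marginals to offline learning

At $c=0$, every $\nu_k$ is a Dirac mass, and (3) reduces to (2). Any $c_{B-1}>0$ does strictly better, as follows.

An operator-norm ball of fixed radius in $O(N)$ has Haar measure at least $e^{-O(N^2)}$. By (5), there are therefore measures $\nu$ arbitrarily close to $\mu$ with $\mathcal R(\nu\mid\mu)<\infty$. The rate is convex in $q_\nu$. Shrinking such a $\nu$ towards its mean thus gives a non-degenerate measure of rate at most $c_{B-1}$. The integrand of (3) is strictly concave in $v$, so the error decreases.

In particular, the memory scale $o(N^2)$ in Theorem 3 cannot be enlarged. The same approximation shows that $\mathcal E^*(c)$ tends to the offline MMSE as all $c_k\to\infty$.

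### 5.2 A closed form for large mini-batches

Let all $\alpha_k=\alpha$ and all $c_k=c$. Let $\mathcal E_{\rm opt}$ be the infimum of $\limsup\mathcal E_N$ over all learners with this budget, isotropic or not.

**Theorem 4 (The cost of streaming).** *Suppose that $c\ge\log(2B)$, or that $B=2$ and $c\ge0$. As $\alpha\to\infty$,*
$$\mathcal E_{\rm opt}=\frac\Delta{B\alpha}+\frac\Delta{(B\alpha)^2}\Big[1-\Delta+\sum_{k=1}^{B-1}\Big(\frac1k-\frac1B\Big)\Big(1-(1-e^{-4c})^k\Big)+o(1)\Big].$$

Without the sum, this is the expansion of the offline MMSE. For $B=2$, each extra bit per entry of a symmetric $N\times N$ matrix divides the leading gap by four.

*Proof.* We treat the matrices of Lemma 2 and those of Algorithm 1 together, with $Z_k=U_k$ in the latter case. Limits are taken first in $N$ and then in $\alpha$.

Put $\varepsilon=\alpha^{-1/2}$ and $\Xi_k=\varepsilon(\Phi_k^T\Phi_k-\alpha\,\mathrm{Id})$. By (7), $\|\Xi_k\|=O(1)$. Define $A_k$ and $\hat A_k$ by
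$$C_k=\frac\Delta{k\alpha}\Big(\mathrm{Id}-\frac{\varepsilon A_k}k\Big),\qquad\hat A_k=\mathbb E[A_k\mid Z_k],\qquad\hat A_0=0.$$
Expanding $C_k^{-1}=S_{k-1}^{-1}+J_k$ shows inductively that $\|A_k\|=O(1)$ and
$$A_k+\frac{\varepsilon A_k^2}k=\hat A_{k-1}+\Xi_k+\frac{\varepsilon\hat A_{k-1}^2}{k-1}+O(\varepsilon^2).\tag{12}$$
For $k=1$, the last fraction is read as $\varepsilon\Delta\,\mathrm{Id}$. The remainder is in operator norm, with a constant depending only on $B$ and $\Delta$.

Let $\Gamma_k$ have the eigenvectors of $\Xi_k$ and the ordered eigenvalues of an independent GOE matrix, normalized by $\mathbb E\tau(\Gamma_k^2)=1$. Then $\Gamma_k$ is a GOE matrix independent of $Z_{k-1}$. The standardized Marchenko–Pastur law tends to the semicircle law as $\alpha\to\infty$, so $\mathbb E\tau((\Xi_k-\Gamma_k)^2)=o(1)$. Starting from $Y_0=0$, define
$$X_k=Y_{k-1}+\Gamma_k,\qquad Y_k=\mathbb E[X_k\mid Z_k],\qquad d_k=\mathbb E\tau((X_k-Y_k)^2).\tag{13}$$
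Orthogonality gives $\sigma_k^2:=\mathbb E\tau(X_k^2)=k-\sum_{j<k}d_j$. By (12) and induction, $\mathbb E\tau((A_k-X_k)^2)=o(1)$, uniformly over learners.

Apply $\mathbb E\tau$ to (12) and sum over $k$. Since $\mathbb E\tau(\Xi_k)\to0$ as $N\to\infty$, we get
$$\mathbb E\tau(A_B)=\varepsilon\Big[\Delta-\sum_{k<B}\frac{d_k}k-\frac{\sigma_B^2}B+o(1)\Big].$$
With $w_k=1/k-1/B$, this reads
$$\mathbb E\tau(C_B)=\frac\Delta{B\alpha}+\frac\Delta{(B\alpha)^2}\Big[1-\Delta+\sum_{k<B}w_kd_k+o(1)\Big].\tag{14}$$

Put $\delta=e^{-4c}$ and $n=N(N+1)/2$. For the upper bound, use the sketch
$$U_k=(1-\delta)X_k+\sqrt{\delta(1-\delta)}\,\sigma_k\Gamma_k',$$
with a fresh GOE matrix $\Gamma'_k$. All variables in (13) are then jointly Gaussian, $Y_k=U_k$, and $d_k=\delta\sigma_k^2=1-(1-\delta)^k$. The log-density of the kernel, relative to the law of $U_k$, is $\frac n2\log(1/\delta)+o_{\mathbb P}(n)=cN^2+o_{\mathbb P}(N^2)$. Lemma 1 and (14) give the upper bound.

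For the lower bound, Lemma 2 gives $I(X_k;Z_k)\le I(F_k;Z_k)\le cN^2+o(N^2)$. If $c\ge\log(2B)$, then $\delta\le1/(16B^4)$. Lemma 3 of Appendix B, applied with $\delta+o(1)$, gives
$$\sum_{k<B} w_kd_k\ge\sum_{k<B} w_k\big(1-(1-\delta)^k\big)-o(1).$$
Property 1 of Lemma 2 and (14) conclude the proof. ∎

## 6 Conclusion

The recursion of [1] is the exact limit of streaming inference below quadratic memory. At quadratic memory and for a Gaussian prior, the scalar state is replaced by a spectrum, and compression is priced by (4).

Two cases remain open: non-Gaussian priors at $c>0$, and non-isotropic learners with $B\ge3$ outside the ranges of Theorems 2(a) and 4. The learners constructed here are not claimed to run in polynomial time.

## Appendix A: One mini-batch with a general prior

We prove Proposition 1. Since the minimizer is unique, the envelope theorem gives
$$\partial_\alpha i=\tfrac12\log(1+\mathcal E/\Delta),\qquad\partial_\Delta\big(i+\tfrac\alpha2\log\Delta\big)=r/2.\tag{15}$$

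### A.1 Concentration of the residual

Write $w=y-\Phi x=\sqrt\Delta\,\xi$. Let $p_\Delta$ be the density of $(y,\sqrt\lambda x+g)$ given $\Phi$; we suppress its second argument. Put
$$\psi=-\nabla_y\log p_\Delta(y)=\mathbb E[w\mid G,D]/\Delta .$$
We claim that
$$\frac{w\cdot\psi}{N\Delta}\to r,\qquad\frac{|\psi|^2}N\to r\qquad\text{in }L^1.\tag{16}$$

Stack $A=(\Phi/\sqrt\Delta;\sqrt\lambda\,\mathrm{Id})$ and $\zeta=(\xi;g)$. Up to a deterministic constant, $-\log p_\Delta(y)=V^2/2$, where $V\ge0$ and
$$V^2=-2\log\int P_0^{\otimes N}(dx')\,e^{-|A(x-x')+\zeta|^2/2}.$$
Let $\langle\cdot\rangle$ be the corresponding Gibbs average. The Gibbs variational identity gives $\langle|A(x-x')+\zeta|^2\rangle\le V^2$. Therefore
$$|\nabla_\zeta V|\le1,\qquad|\nabla_xV|\le\|A\|,\qquad\|\nabla_\Phi V\|_F^2\le\langle|x-x'|^2\rangle/\Delta .$$
The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(V\mid x)=O(1)$. The function $\mathbb E[V\mid x]$ is symmetric and $O(1)$-Lipschitz. Comparing two sorted independent copies of $x$ shows that its variance is $o(N)$.

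Since $\mathbb EV^2=O(N)$, the variable $V^2/N$ concentrates. By (1), for every $\Delta>0$,
$$-\tfrac1N\log p_\Delta(y)\to h(\Delta):=i+\tfrac\alpha2\log\Delta+\text{const}\qquad\text{in probability}.$$

Now consider the convex function
$$K(u)=\frac1N\Big[\log p_\Delta(y+uw)+\frac{(1+u)^2|w|^2}{2\Delta}\Big].$$
The perturbed observation has density $p_{\Delta(1+u)^2}$. Markov's inequality for the likelihood ratio gives
$$K(u)\le-h(\Delta(1+u)^2)+\tfrac\alpha2(1+u)^2+o_{\mathbb P}(1),$$
with equality at $u=0$. Convexity and (15) imply $K'(0)\to\alpha-\Delta r$ in probability. But $NK'(0)=|w|^2/\Delta-w\cdot\psi$, and $w\cdot\psi/N$ is bounded in $L^2$. This proves the first limit in (16). Conditioning on $(G,D)$ gives the second.

### A.2 Proof of part 1

Fix $L$ and split the coordinates at random into blocks of size $L$. Set $\theta_i=0$ on the fewer than $L$ leftover coordinates. For a block $b$, let $\psi^b$ be the function $\psi$ of the model without the coordinates in $b$, evaluated at $(y,G_{-b},\Phi_{-b})$. Define the cavity fields
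$$\theta_b=G_b+\Phi_b^T\psi^b .$$

Deleting $L$ coordinates changes the mutual information by $O(1)$, so A.1 applies to the smaller model. Given $x$, the vector $w^b=y-\Phi_{-b}x_{-b}$ has law $\mathcal N(0,(\Delta+|x_b|^2/N)\mathrm{Id})$. This is at total variation distance $o_{\mathbb P}(1)$ from $\mathcal N(0,\Delta\,\mathrm{Id})$. Hence (16) holds in probability for $(w^b,\psi^b)$.

Given $(x,G,\Phi_{-b},w^b)$, the vector $\Phi_b^T\psi^b$ is Gaussian. Its mean and covariance are
$$\frac{w^b\cdot\psi^b}{N\Delta+|x_b|^2}\,x_b,\qquad\frac{|\psi^b|^2}N\Big(\mathrm{Id}-\frac{x_bx_b^T}{N\Delta+|x_b|^2}\Big).$$
So $(x_b,\theta_b)$ converges in law to $L$ independent copies of $(X,\lambda'X+\sqrt{\lambda'}Z)$.

Clip each $\theta_i$ to $[-L,L]$ and round it to a multiple of $1/L$. By convexity, the mean squared $\mathsf W$-distance for the full empirical law is at most that for one block, plus $o(1)$. The latter vanishes as $N\to\infty$ and then $L\to\infty$. Letting $L$ grow slowly proves part 1.

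### A.3 Proof of part 2

We prove a stronger bound by adding samples, as in [18]. If $\hat x$ is a function of $(G,D,R)$ with $\mathbb E|x-\hat x|^2=O(N)$, then
$$\liminf\mathbb E\log\Big(1+\frac{|x-\hat x|^2}{N\Delta}\Big)\ge\log\Big(1+\frac{\mathcal E}\Delta\Big).\tag{17}$$
Part 2 follows by Jensen's inequality.

Adjoin the integer $\lceil|x-\hat x|^2\rceil$ to $R$; its entropy is $O(\log N)$. Let $D'$ be a further mini-batch with $\lfloor\beta N\rfloor$ rows. The Gaussian maximum-entropy bound, the chain rule and (1) give
$$\begin{aligned}\frac{\beta N}2\,\mathbb E\log\Big(1+\frac{|x-\hat x|^2+1}{N\Delta}\Big)&\ge I(x;D'\mid G,D,R)\\&\ge I(x;D'\mid G,D)-o(N)\\&=N\,[\,i(\lambda,\alpha+\beta)-i(\lambda,\alpha)\,]-o(N).\end{aligned}$$
Let $N\to\infty$, then let $\beta\to0$ and use (15).

### A.4 Proof of part 3

Let $m$ be $\mathbb E[x\mid G,D]$, rounded to multiples of $1/N$, and put $T=(R,G,m,\theta)$. Both $m$ and $\theta$ have entropy $O(N\log N)$. So $I(T;\Phi)=o(N^2)$ and $I(x;T\mid G,D)=o(N)$.

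*The information that is lost.* Choose an integer $n$ with $1+I(T;\Phi)/N\ll n\ll N$. Draw $x^1,\dots,x^n$ independently from the law of $x$ given $(T,D)$. Put $e^j=x^j-m$ and $Q_{jl}=e^j\cdot e^l/N$. Conditional independence gives
$$n\,I(x;D\mid T)\ge I(e^1,\dots,e^n;\Phi\mid T)\ge I(e^1,\dots,e^n;\Phi)-I(T;\Phi).$$
The Donsker–Varadhan inequality, with test function $-\sum_j|\Phi e^j|^2/(2\Delta)$, gives
$$I(e^1,\dots,e^n;\Phi)\ge\frac M2\,\mathbb E\log\det\Big(\mathrm{Id}+\frac Q\Delta\Big)-\frac n{2\Delta}\,\mathbb E|\Phi e^1|^2 .$$
Up to rounding, $\Phi(x-m)=\Delta\psi-w$. By (16),
$$\mathbb E|\Phi e^1|^2=N(\alpha\Delta-\Delta^2r)+o(N)=N\Delta r\mathcal E+o(N).$$

Let $\Pi_j$ project on the span of $e^1,\dots,e^{j-1}$. Taking Schur complements gives
$$\det\Big(\mathrm{Id}+\frac Q\Delta\Big)\ge\prod_{j=1}^n\Big(1+\frac{|e^j-\Pi_je^j|^2}{N\Delta}\Big).$$
Regard $x^j$ as the signal. Reveal $T$, the earlier replicas, and $Y=\Pi_j(e^j+g')$, where $g'$ is standard Gaussian. Beyond $(G,D)$, this information is at most
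$$o(N)+\tfrac n2\log\big(1+\mathbb E|e^j|^2/n\big)=o(N).$$
The estimator $m+Y$ has squared error $|e^j-\Pi_je^j|^2+|\Pi_jg'|^2$, and the last term has mean at most $n=o(N)$. Applying (17) to the worst $j$ for each $N$ gives
$$\mathbb E\log\det(\mathrm{Id}+Q/\Delta)\ge n\log(1+\mathcal E/\Delta)-o(n).$$
Together these bounds give $I(x;D\mid T)\ge N\ell_\alpha(\mathcal E)-o(N)$. By (1),
$$I(x;T)=I(x;T,D)-I(x;D\mid T)\le Ni_0(\lambda')+o(N).\tag{18}$$

*Constructing the channel.* Draw $N$ independent copies of $\lambda'X+\sqrt{\lambda'}Z$ and arrange them in the same order as $\theta$, breaking ties at random. Call the result $\tilde\theta$. Exchangeability makes its coordinates i.i.d., and part 1 gives $\mathbb E|\tilde\theta-\theta|^2=o(N)$.

Let $P^*$ be the joint law of $x$ and a $\lambda'$-channel. Let $\iota$ be its scalar information density, which is continuous with at most quadratic growth. The law of $(x,\tilde\theta)$ has the same two marginals as $P^*$. Hence, by (18) and part 1,
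$$\mathrm{KL}(P_{x,\tilde\theta}\,\|\,P^*)=I(x;\tilde\theta)-\mathbb E\sum_i\iota(x_i,\tilde\theta_i)=o(N).$$
Talagrand's inequality, conditionally on $x$, now gives a $\lambda'$-channel $\tilde G$ with $\mathbb E|\tilde G-\theta|^2=o(N)$.

Add independent $\mathcal N(0,\gamma\,\mathrm{Id})$ noise to obtain $\tilde G_\gamma$. This is a Gaussian observation of $x$ with signal-to-noise ratio $\lambda'^2/(\lambda'+\gamma)$. Since $\theta$ is part of $T$,
$$I(x;\tilde G_\gamma\mid T)\le\mathbb E|\tilde G-\theta|^2/(2\gamma).$$
If $\gamma\to0$ slowly, (18) gives $I(x;T\mid\tilde G_\gamma)=o(N)$.

Finally, take an independent Gaussian observation $G''$ of $x$ that raises the total signal-to-noise ratio to $\lambda'$. The sufficient statistic $G'$ of $(\tilde G_\gamma,G'')$ is a $\lambda'$-channel, and
$$I(x;R\mid G')\le I(x;T\mid\tilde G_\gamma,G'')\le I(x;T\mid\tilde G_\gamma)=o(N).\qquad∎$$

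## Appendix B: Repeated compression of a Gaussian sum

Identify symmetric matrices with $\mathbb R^n$, $n=N(N+1)/2$, so that $\Gamma_k\sim\mathcal N(0,\mathrm{Id}_n)$ and $\tau(X^2)=|X|^2/n$.

**Lemma 3.** *In (13), suppose that $\Gamma_k$ is independent of $Z_{k-1}$ and that $I(X_k;Z_k)\le\frac n2\log(1/\delta)$ for $k<B$. If $\delta\le1/(3B^4)$, or if $B=2$, then*
$$\sum_{k<B}w_kd_k\ge\sum_{k<B}w_kd_k^*,\qquad d_k^*=1-(1-\delta)^k .$$

The proof shows that making a later sum easier to compress costs more distortion than it saves.

*Proof.* Measure the two departures from Gaussianity by
$$\kappa_k=\tfrac2n\mathrm{KL}\big(P_{X_k}\|\mathcal N(0,\sigma_k^2\mathrm{Id})\big),\qquad s_k=\tfrac2n\,\mathbb E\,\mathrm{KL}\big(P_{X_k\mid Z_k}\|\mathcal N(Y_k,d_k\mathrm{Id})\big).$$
Then $\frac2nI(X_k;Z_k)=\log(\sigma_k^2/d_k)-\kappa_k+s_k$. Hence
$$d_ke^{-s_k}\ge\delta\sigma_k^2e^{-\kappa_k}\ge\delta\sigma_k^2(1-\kappa_k).$$
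With $t_k=d_k-\delta\sigma_k^2$ and $p_k=d_k(1-e^{-s_k})\ge0$, this says
$$t_k\ge p_k-\delta\sigma_k^2\kappa_k.\tag{19}$$
Since $\kappa_1=0$, the case $B=2$ follows.

In general, $\sigma_{k+1}^2=(1-\delta)\sigma_k^2+1-t_k$ and $w_k=\sum_{l=k}^{B-1}\frac1{l(l+1)}$. Solving this recursion gives
$$\sum_{k<B}w_k(d_k-d_k^*)=\sum_{k<B}\tilde w_kt_k,\qquad\tilde w_k=\sum_{l=k}^{B-1}\frac{(1-\delta)^{l-k}}{l(l+1)}\in\Big[\frac1{B^2},\frac1k\Big].\tag{20}$$
If some $d_k>1/2$, then $\sum w_kd_k\ge1/(2B^2)\ge B\delta\ge\sum w_kd_k^*$, and we are done. So assume that all $d_k\le1/2$.

Let $\tilde X_k=Y_k+\sqrt{d_k}\,\Gamma'$, with $\Gamma'$ an independent standard Gaussian vector. Given $Z_k$, use either Talagrand's inequality or the independent coupling. This gives
$$\tfrac1n\mathsf W^2(X_k,\tilde X_k)\le d_k\min(s_k,2)\le3p_k .$$
Put $\omega_k=n^{-1/2}\,\mathsf W(\tilde X_k,\mathcal N(0,\sigma_k^2\mathrm{Id}))$ and $\omega_0=0$.

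Convolution with $\mathcal N(0,(1-d_k)\mathrm{Id})$ maps the law of $\tilde X_k$ to that of $X_{k+1}$. It also maps $\mathcal N(0,\sigma_k^2\mathrm{Id})$ to $\mathcal N(0,\sigma_{k+1}^2\mathrm{Id})$, and it does not increase $\mathsf W$. By joint convexity, the relative entropy after convolution is at most $n\omega_k^2/(2(1-d_k))$. Therefore
$$\omega_k\le\omega_{k-1}+\sqrt{3p_k},\qquad\kappa_{k+1}\le2\omega_k^2 .$$
With $P=\sum_{k<B}p_k$, Cauchy–Schwarz gives $\kappa_k\le6(k-1)P$. Since $\tilde w_k\sigma_k^2\le1$, equations (19) and (20) yield
$$\sum_{k<B}w_k(d_k-d_k^*)\ge\frac P{B^2}-\delta\sum_{k<B}\kappa_k\ge\Big(\frac1{B^2}-3\delta B^2\Big)P\ge0.\qquad∎$$
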